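# Counterexamples and sharp weight conditions for a viscosity scheme with an asymptotically regular mapping and a generalized equilibrium problem in Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

Osward, Kumar and Sangago stated a strong convergence theorem for the scheme $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nz_n$. Here $T$ is asymptotically nonexpansive and asymptotically regular, and $z_n$ comes from $x_n$ by one step for a generalized equilibrium problem. We show that the theorem is false when asymptotic regularity is understood pointwise, as they define it. The iterates need not converge even weakly, although $T$ is nonexpansive and the equilibrium step is an orthogonal projection.

We repair the theorem by requiring that certain isolated weights $\alpha_n$ have negligible mass. For weights with $\alpha_n\ge cn^{-\beta}$, $\beta<1$, this condition is necessary and sufficient for convergence for all data. The same is true without the lower bound if convergence is required for every increasing sequence of powers of $T$. We also prove that, under the other hypotheses of the theorem, a nonincreasing upper bound $\alpha_n\le a_n$ guarantees convergence if and only if $\sum a_n^2<\infty$.

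**Keywords:** Viscosity approximation, Generalized equilibrium problem, Asymptotically nonexpansive mapping, Asymptotic regularity, Counterexample

**Mathematics Subject Classification:** 47J25, 47H09, 47J20.

## Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $P_K$ for the metric projection onto a closed convex set $K$. Intervals of indices consist of integers.

A mapping $T:C\to C$ is *asymptotically nonexpansive* [1] if $T^n$ is $k_n$-Lipschitz, where $1\le k_n\to1$. Its fixed point set $F(T)$ is then closed and convex. It is *asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ for each $x\in C$.

Given $F:C\times C\to\mathbb R$ and $A:C\to H$, the generalized equilibrium problem has the solution set
$$EP(F,A)=\{z\in C: F(z,y)+\langle Az,y-z\rangle\ge0\ \text{ for all }y\in C\}.$$
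We always impose the usual conditions on $F$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

By the *standing hypotheses* we mean (A1)–(A4) together with the following:

- $A$ is $\alpha$-inverse strongly monotone for some $\alpha>0$, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$;
- $f:C\to C$ is a $\rho$-contraction, $0\le\rho<1$;
- $T$ is asymptotically nonexpansive and asymptotically regular;
- $\Omega=F(T)\cap EP(F,A)$ is nonempty.

Let $T_\lambda$ be the resolvent of $F$, recalled in Lemma 1. For weights $\alpha_n\in(0,1]$, Osward, Kumar and Sangago [2] considered the scheme
$$z_n=T_{\lambda_n}(x_n-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nz_n,\tag{1}$$
and stated the following result.

**Statement 1** [2, Theorem 2]. *Assume the standing hypotheses and*

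- (i) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
- (ii) $0<\inf\lambda_n\le\sup\lambda_n<2\alpha$;
- (iii) $\lambda_{n+1}-\lambda_n\to0$;
- (iv) $(k_n-1)/\alpha_n\to0$.

*Then, for each $x_1\in C$, the sequence (1) converges strongly to the point $z=P_\Omega f(z)$.*

Here nothing restricts the oscillation of the weights. For Halpern's iteration [3] of a nonexpansive mapping, Wittmann [4] added $\sum|\alpha_{n+1}-\alpha_n|<\infty$ to (i), and Xu [5] added $\alpha_{n+1}/\alpha_n\to1$. Condition (i) is enough when an averaging step is present; see Suzuki [6] and, for generalized equilibrium problems, Takahashi and Takahashi [7]. For an iteration with the powers $T^n$, Schu [8] used a strengthened regularity condition on $T$. Recently Sulaver [9] found sharp thresholds for vanishing resolvent parameters in a related scheme, which applies a strongly quasi-nonexpansive mapping once per step.

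The proof in [2] derives $x_{n+1}-x_n\to0$ from a lemma that needs summable errors. The errors there include $|\alpha_n-\alpha_{n-1}|$ and $\|T^nz_{n-1}-T^{n-1}z_{n-1}\|$, and the hypotheses do not make them summable.

In this paper we show that Statement 1 itself is false, and we determine how much of it survives. Theorem 1 proves it, without (iii), under one more condition (v) on the weights. Theorem 2 shows that (v) is necessary for weights that obey a mild lower bound, and for all weights if other powers of $T$ are allowed. Theorem 3 shows that square summability is the exact criterion for a nonincreasing majorant of the weights. The counterexamples also apply to Theorems 3–5 of [2]. They concern pointwise asymptotic regularity, which is the only notion defined in [2]; for the uniform notion see Remark 1.

## Preliminaries

**Lemma 1** [10, 11]. *For $\lambda>0$ and $x\in H$ there is exactly one point $T_\lambda x\in C$ with*
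$$F(T_\lambda x,y)+\lambda^{-1}\langle y-T_\lambda x,T_\lambda x-x\rangle\ge0\quad\text{for all }y\in C.$$
*The mapping $T_\lambda$ is firmly nonexpansive, and $\|T_\lambda x-T_{\lambda'}x\|\le|1-\lambda'/\lambda|\,\|T_\lambda x-x\|$.*

Hence, for $0<\lambda<2\alpha$, the mapping $J_\lambda=T_\lambda(I-\lambda A)$ is nonexpansive, its fixed point set is $EP(F,A)$, and $J_\lambda x$ is continuous in $\lambda$. The next lemma is standard.

**Lemma 2.** (a) *If $0<\lambda<2\alpha$, $x\in C$ and $z\in EP(F,A)$, then*
$$\|J_\lambda x-z\|^2\le\|x-z\|^2-\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-J_\lambda x\|^2.$$
(b) *If $\{\lambda_i\}$ satisfies* (ii), *$v_i\rightharpoonup v$ in $C$ and $v_i-J_{\lambda_i}v_i\to0$, then $v\in EP(F,A)$.*

*Proof.* (a) Put $y=J_\lambda x$ and $w=\lambda(Ax-Az)$. Then
$$\|y-z\|^2\le\|x-z-w\|^2-\|x-y-w\|^2\le\|x-z\|^2-\|x-y\|^2+2\|x-y\|\|w\|-\frac{2\alpha}{\lambda}\|w\|^2 .$$
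Maximize the right side over $\|w\|$.

(b) We may assume $\lambda_i\to\lambda$. Then $\|v_i-J_\lambda v\|\le\|v_i-v\|+o(1)$. On the other hand, $\|v_i-J_\lambda v\|^2=\|v_i-v\|^2+\|v-J_\lambda v\|^2+o(1)$. So $J_\lambda v=v$. □

We shall also use three classical facts.

- *Kirszbraun–Valentine theorem* [12]. A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.
- *Herglotz's theorem.* A positive definite function on $\mathbb Z$ has the form $d\mapsto\int\zeta^d\,d\nu(\zeta)$, where $\nu$ is a finite positive measure on the unit circle.
- *Divisor bound* [13, Theorem 315]. The number of divisors of $n$ is $n^{o(1)}$.

The next lemma takes the place of the demiclosedness principle. Its averaging step adapts an idea from nonlinear ergodic theory [14].

**Lemma 3.** *Let $T:C\to C$ be asymptotically nonexpansive and asymptotically regular, with $F(T)\ne\emptyset$. Let $\{z_n\}\subset C$ be bounded. Then there is a Lipschitz function $\Phi:C\to[0,\infty)$ with the following properties.*

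(a) *$\Phi(T^mx)\le k_m\Phi(x)$ for all $x\in C$ and $m\ge1$.*

(b) *If a subsequence $\{v_i\}$ of $\{z_n\}$ converges weakly to $v$, and $k_{M_i}\Phi(v_i)-\Phi(T^{M_i}v_i)\to0$ for some integers $M_i\to\infty$, then $v\in F(T)$.*

*Proof.* Translate so that $0\in F(T)$, and put $k_0=1$. The closed convex hull $K_0$ of $0$ and all the points $T^jz_n$, $j\ge0$, is bounded and separable. Let $\psi_1,\psi_2,\dots$ list the functions $\|x-T^dx\|$, $d\ge1$, and $\|x-p\|$, where $p$ runs through a countable dense subset of $K_0\cap F(T)$. These functions have a common Lipschitz constant, are uniformly bounded at $0$, and satisfy (a). So $\Phi=\sum_r2^{-r}\psi_r$ is Lipschitz and satisfies (a).

Let $\{v_i\}$ be as in (b). After a diagonal argument we may assume that $T^jv_i\rightharpoonup u_j$ for all $j\ge0$, and that all the limits $\Gamma(j,j')=\lim_i\langle T^jv_i,T^{j'}v_i\rangle$ exist. The numbers $k_{M_i}\psi_r(v_i)-\psi_r(T^{M_i}v_i)$ are nonnegative, so they tend to $0$ for each $r$. Also $\psi_r(T^{M_i}v_i)\le k_{M_i-j}\psi_r(T^jv_i)$. Therefore each $\psi=\psi_r$ satisfies
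$$\lim_i\psi(v_i)\le\lim_i\psi(T^jv_i)\le k_j\lim_i\psi(v_i).\tag{2}$$
By density, (2) holds for $\psi=\|\cdot-p\|$ with any $p\in K_0\cap F(T)$.

Put $\sigma_j=\Gamma(j,j)-\|u_j\|^2$, so that $\lim_i\|T^jv_i-y\|^2=\sigma_j+\|u_j-y\|^2$. For $y\in C$ we obtain
$$\sigma_{j+m}+\|u_{j+m}-T^my\|^2\le k_m^2\big(\sigma_j+\|u_j-y\|^2\big).$$
The choice $y=u_j$ shows that $\sigma_m\to\sigma:=\inf_{j\ge0}\sigma_j$. Consequently
$$\limsup_m\|u_{j+m}-T^my\|^2\le\sigma_j-\sigma+\|u_j-y\|^2.\tag{3}$$
Asymptotic regularity at $y=u_j$ now gives $\limsup_m\|u_{m+1}-u_m\|\le2\sqrt{\sigma_j-\sigma}$ for each $j$. Thus $u_{m+1}-u_m\to0$.

For $d\in\mathbb Z$ put $\gamma(d)=\Gamma(0,0)-\frac12\lim_i\|v_i-T^{|d|}v_i\|^2$. By (2) and polarization, $\Gamma(j,j')-\gamma(j-j')\to0$ as $\min(j,j')\to\infty$. So $\gamma$ is positive definite; let $\nu$ be its Herglotz measure. For fixed $D$ we have $u_j-\frac1D\sum_{d=1}^Du_{j+d}\to0$. Weak lower semicontinuity of the norm therefore yields
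$$\limsup_{j,j'\to\infty}\|u_j-u_{j'}\|^2\le\limsup_{j,j'\to\infty}\lim_i\Big\|\frac1D\sum_{d=1}^D\big(T^{j+d}v_i-T^{j'+d}v_i\big)\Big\|^2\le4\int_{\zeta\ne1}\Big|\frac1D\sum_{d=1}^D\zeta^d\Big|^2d\nu .$$
The right side tends to $0$ as $D\to\infty$. Hence $u_j\to p$ for some $p\in K_0$.

Taking $y=p$ in (3) and letting $j\to\infty$, we get $T^mp\to p$, and so $Tp=p$. Finally, (2) with $\psi=\|\cdot-p\|$ gives
$$\sigma_0+\|v-p\|^2\le\sigma_j+\|u_j-p\|^2\to\sigma\le\sigma_0 .$$
Thus $v=p\in F(T)$. □

## Main results

We allow any strictly increasing sequence $\{m_n\}$ of positive integers as exponents:
$$z_n=J_{\lambda_n}x_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^{m_n}z_n.\tag{4}$$
Condition (iv) then means $(k_{m_n}-1)/\alpha_n\to0$. Scheme (1) is the case $m_n=n$.

**Definition 1.** The *mass* of $E\subset\mathbb N$ is $\mu(E)=\sum_{n\in E}\alpha_n$. A *window* is a finite interval $W\subset\mathbb N$ with $\mu(W)\le1$. A set $E$ is *negligible* if $\mu(E\cap W)\to0$, uniformly over windows, as $\min W\to\infty$. For $0<\delta\le1$, the set of *$\delta$-isolated* indices is
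$$I_\delta=\Big\{n:\ \sum_{|i-n|\le\delta/\alpha_n}\alpha_i\le\frac{\alpha_n}{\delta}\Big\}.$$

Our condition on the weights is:

- (v) $I_\delta$ is negligible for every $\delta\in(0,1]$.

Every set of finite mass is negligible. Note also that, under (i), a tail of $\mathbb N$ can be split into consecutive windows of mass at least $1/2$.

**Theorem 1.** *Assume the standing hypotheses,* (i), (ii) *and* (iv). *Then some subsequence of the sequence $\{x_n\}$ in (4) converges weakly to a point of $\Omega$. If* (v) *also holds, then $x_n\to z=P_\Omega f(z)$.*

*Proof.* Put $\gamma=(1-\rho)/2$. For large $n$ we have $\rho\alpha_n+(1-\alpha_n)k_{m_n}\le1-\gamma\alpha_n$, and hence
$$\|x_{n+1}-z-\alpha_n(f(z)-z)\|\le(1-\gamma\alpha_n)\|x_n-z\|.$$
It follows that $\{x_n\}$ and $\{z_n\}$ are bounded, and that for large $n$
$$\|x_{n+1}-z\|^2\le(1-\gamma\alpha_n)\|x_n-z\|^2+2\alpha_n\langle f(z)-z,x_{n+1}-z\rangle.\tag{5}$$
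Moreover $x_{n+1}-T^{m_n}z_n=O(\alpha_n)$. By (ii), (iv) and Lemma 2(a), there is $\kappa>0$ with
$$\kappa\|x_n-z_n\|^2\le\|x_n-z\|^2-\|x_{n+1}-z\|^2+O(\alpha_n).\tag{6}$$

Take $\Phi$ from Lemma 3. Put $\Phi^*=\sup_n\Phi(x_n)$ and
$$d_n=k_{m_n}\Phi(z_n)-\Phi(T^{m_n}z_n)+\|x_n-z_n\|\ge0.$$
Let $b_n$ be a sufficiently large constant multiple of $\|x_n-z_n\|+\alpha_n$. Since $\Phi$ is Lipschitz, (iv) and (6) give a constant $M$ such that
$$d_n\le\Phi(x_n)-\Phi(x_{n+1})+b_n,\qquad\sum_{n\in W}b_n^2\le M\quad\text{for every window }W.\tag{7}$$

By Lemmas 2(b) and 3(b), along any subsequence on which $d_n\to0$, all weak cluster points of $\{x_n\}$ lie in $\Omega$. Such a subsequence exists, because $\sum_{n\in W}d_n\le\Phi^*+\sqrt{M|W|}$ and there are arbitrarily long windows arbitrarily far out. This proves the first assertion.

Now assume (v). Fix $\varepsilon>0$ and let
$$E=\{n:\langle f(z)-z,x_{n+1}-z\rangle>\varepsilon\}.$$
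We claim that $E$ is negligible. Since $\langle f(z)-z,v-z\rangle\le0$ for $v\in\Omega$, there is $\sigma>0$ with $d_{n+1}\ge\sigma$ for all large $n\in E$. Choose an integer $Q$ with $Q\sigma\ge1+\Phi^*$. Let $W$ be a window with $\min W$ large, and write $E\cap W=\{s_1<\dots<s_q\}$.

For $i\le q-Q$, summing (7) over $(s_i,s_{i+Q}]$ shows that the $b_n$ have sum at least $1$ there. By the Cauchy–Schwarz inequality,
$$\frac1{s_{i+Q}-s_i}\le\sum_{s_i<n\le s_{i+Q}}b_n^2.\tag{8}$$
Suppose that $Q<i\le q-Q$ and $s=s_i\notin I_\delta$, and put $R_i=[s_{i-Q},s_{i+Q}]$. If an endpoint of $R_i$ lies within $\delta/\alpha_s$ of $s$, then (8) gives $\alpha_s\le\delta\sum_{n\in R_i}b_n^2$. Otherwise $R_i$ contains every index within $\delta/\alpha_s$ of $s$, and $\alpha_s<\delta\mu(R_i)$ because $s\notin I_\delta$. No index belongs to more than $2Q+1$ of the intervals $R_i$. Therefore
$$\mu(E\cap W)\le2Q\max_{n\in W}\alpha_n+\mu(I_\delta\cap W)+(2Q+1)(M+1)\delta.$$
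Letting $\min W\to\infty$ and then $\delta\to0$ proves the claim.

Put $\Delta_n=\|x_n-z\|^2$, and split a tail of $\mathbb N$ into windows $[n_j,n_{j+1})$ of mass at least $1/2$. By (5) and the claim,
$$\Delta_{n_{j+1}}\le e^{-\gamma/2}\Delta_{n_j}+2\varepsilon+o(1),\qquad\max_{n_j\le n<n_{j+1}}\Delta_n\le\Delta_{n_j}+2\varepsilon+o(1).$$
So $\limsup\Delta_n\le4\varepsilon/(1-e^{-\gamma/2})$, and $\varepsilon$ was arbitrary. □

**Remark 1.** Condition (v) is not needed if $F\equiv0$ and $A\equiv0$. In that case $b_n=O(\alpha_n)$, so (7) bounds the cardinality of $E\cap W$ uniformly in $W$, and $E$ is negligible.

It is also not needed if $\|T^{n+1}x-T^nx\|\to0$ uniformly on bounded sets. Then $x_n-Tx_n\to0$. The demiclosedness of $I-T$ [2, Lemma 5] and Lemma 2(b) show that $\|x_{n+1}-z_{n+1}\|$ is bounded away from $0$ for large $n\in E$. Again (7) bounds the cardinality of $E\cap W$.

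So a counterexample must use both the equilibrium step and the lack of uniformity. Ours all have the following form.

**Definition 2.** The weights $\{\alpha_n\}$ *admit a counterexample* for the exponents $\{m_n\}$ if there exist a separable Hilbert space $H$, a nonexpansive asymptotically regular mapping $T:H\to H$ with $F(T)=\{0\}$, a closed subspace $V$ and a unit vector $u$ such that
$$x_{n+1}=\alpha_nu+(1-\alpha_n)T^{m_n}P_Vx_n\tag{9}$$
fails to converge weakly for every $x_1$ in the closed unit ball.

Scheme (9) is the case of (4) in which $C$ is the closed unit ball, $F\equiv0$, $A=I-P_V$, $f\equiv u$ and $\alpha=\lambda_n=k_n=1$. The standing hypotheses and (ii)–(iv) hold, and $\Omega=\{0\}$.

We first construct $T$. Applying Kirszbraun's theorem to a slowly turning sequence is an idea of Genel and Lindenstrauss [15]. Bauschke and Tung [16, 17] use curves with prescribed inner products, and the cones they generate, in related examples. Our mapping also sends infinitely many shift orbits into a single slow orbit.

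Let $0<r_0\le r_1\le\dots<1$ satisfy $r_j\to1$ and $\prod r_j=0$. Let $H=H_1\oplus H_2$, where $H_1$ has the orthonormal basis $\{g_{s,j}\}_{s,j\ge1}$ and $H_2$ has the orthonormal basis $\{e_j\}_{j\ge0}$. Define unit vectors by
$$w_0=e_0,\qquad w_{j+1}=r_jw_j+\sqrt{1-r_j^2}\,e_{j+1}.\tag{10}$$
Then $\langle w_i,w_j\rangle=r_i\cdots r_{j-1}$ for $i<j$, and $w_j\rightharpoonup0$. We put $g_{s,0}=w_0$ for every $s$.

**Lemma 4.** *There is a nonexpansive asymptotically regular mapping $T:H\to H$ with $F(T)=\{0\}$ such that, for all $x\in H$, $s\ge1$ and $j\ge0$,*
$$\langle Tx,w_0\rangle\ge0,\qquad\langle Tx,w_{j+1}\rangle\ge\langle x,w_j\rangle,\qquad\langle Tx,g_{s,j}\rangle\ge\langle x,g_{s,j+1}\rangle.\tag{11}$$

*Proof.* Let $w_{-1}$ be an auxiliary unit vector orthogonal to $H_2$. Let $K$ be the closed convex cone generated by $\{w_j\}_{j\ge0}$. We have $\langle w_{i+1},w_{j+1}\rangle\ge\langle w_i,w_j\rangle$ for $i,j\ge-1$. So the mapping $cw_j\mapsto cw_{j+1}$, for $c\ge0$ and $j\ge-1$, is nonexpansive. Extending it and composing with $P_K$ gives a nonexpansive extension $G:\mathbb Rw_{-1}\oplus H_2\to K$. Letting $c\to\infty$ in $\|Gy-cw_{j+1}\|^2\le\|y-cw_j\|^2$, we find
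$$\langle Gy,w_{j+1}\rangle\ge\langle y,w_j\rangle\qquad(j\ge-1).\tag{12}$$

Let $B$ be the backward shift on $H_1$, so that $Bg_{s,1}=0$ and $Bg_{s,j+1}=g_{s,j}$ for $j\ge1$. Let $\Pi$ be the projection onto the closed span of $\{g_{s,1}\}_{s\ge1}$. Define
$$T(\xi+\eta)=B\xi+G\big(\|\Pi\xi\|w_{-1}+\eta\big),\qquad\xi\in H_1,\ \eta\in H_2.$$
Since $\|B\xi\|^2+\|\Pi\xi\|^2=\|\xi\|^2$, the mapping $T$ is nonexpansive. Also $T0=0$, and (11) follows from (12).

If $\xi+\eta$ is fixed, then $\xi=0$ and $\eta\in K$. For each $j\ge0$ we then have $\langle\eta,w_j\rangle\le\langle\eta,w_{j+m}\rangle\to0$. Hence $\langle\eta,\eta\rangle\le0$, and $F(T)=\{0\}$.

To prove asymptotic regularity, let $\eta=\sum_{j\ge0}c_jw_j$ be a finite sum with $c_j\ge0$, and put $\eta'=\sum c_jw_{j+1}$. By (12), $\langle G\eta,\eta'\rangle\ge\|\eta\|^2$. Since $\|G\eta\|\le\|\eta\|$,
$$\|G\eta-\eta\|^2\le2\langle G\eta,\eta'-\eta\rangle\le2\|\eta\|\|\eta'-\eta\|.$$
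All the inner products $\langle w_i,w_j\rangle$, $i,j\ge0$, are positive. So for each $N$,
$$\sum_{j<N}c_j\le\frac{\langle\eta,w_0\rangle}{\langle w_N,w_0\rangle},\qquad\sum_jc_j^2\le\|\eta\|^2,\qquad\Big\|\sum_{j\ge N}c_j(1-r_j)w_j\Big\|\le(1-r_N)\|\eta\|.$$
Put $\varepsilon_N=1-r_N+\sqrt{1-r_N^2}$. Splitting $\eta'-\eta$ at the index $N$ and using (10), we obtain
$$\|G\eta-\eta\|^2\le2\|\eta\|\Big(\frac{2\langle\eta,w_0\rangle}{\langle w_N,w_0\rangle}+\varepsilon_N\|\eta\|\Big).\tag{13}$$
By continuity, (13) holds for all $\eta\in K$.

Fix $x\in H$ and write $T^mx=\xi_m+\eta_m$ for $m\ge1$. Then $\xi_m\to0$, $\eta_m\in K$ and $\|\eta_m\|\le\|x\|$. Suppose that $\langle\eta_m,w_0\rangle\ge c>0$ for all large $m$. By (11), a weak cluster point $\eta$ of $\{\eta_m\}$ would satisfy $\langle\eta,w_j\rangle\ge c$ for all $j$, contrary to $w_j\rightharpoonup0$. Thus $\liminf\langle\eta_m,w_0\rangle=0$.

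Since $\|T^{m+1}x-T^mx\|\le3\|\xi_m\|+\|G\eta_m-\eta_m\|$, inequality (13) gives
$$\liminf_m\|T^{m+1}x-T^mx\|^2\le2\varepsilon_N\|x\|^2$$
for every $N$. The norms on the left are nonincreasing in $m$, so they tend to $0$. □

Next we construct $V$. A weight $\alpha_s$ adds the vector $\alpha_sw_0$ to the iterate, and $T$ carries it along $w_1,w_2,\dots$. It is classical that $L$ successive projections can turn a vector through a right angle with a relative loss of only $O(1/L)$. We use this to turn the vector into a shift orbit, timed to return to $w_0$ when the next isolated weight arrives. One subspace $V$ must perform all these turns, so they must use disjoint coordinates.

**Definition 3.** A *pattern* is a set $S\subset\mathbb N$ with integers $2\le L_s\le m_s$, $s\in S$, such that the intervals $[s,s+L_s]$ are pairwise disjoint. Put
$$t(s,l)=m_{s+1}+\dots+m_{s+l},\qquad D_s=\lceil\log^2L_s\rceil,\qquad U(s,l)=\big(t(s,l)-D_s,\ t(s,l)\big],$$
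with $t(s,0)=0$. An integer $l\in[1,L_s]$ is *free* for $s$ if $U(s,l)$ meets no $U(s',l')$ with $s'\in S\setminus\{s\}$ and $1\le l'\le L_{s'}$.

Since $D_s\le L_s\le m_s$, the sets $U(s,l)$ with the same $s$ are pairwise disjoint.

**Lemma 5.** *Assume* (i). *Let $c,M>0$, and let $S_1,S_2,\dots$ be patterns, each contained in a window, such that:*

(a) *$\min S_i\to\infty$ and $\ell_i:=\min_{s\in S_i}L_s\to\infty$;*

(b) *$\mu(S_i)\ge c$ and $\sum_{s\in S_i}1/L_s\le M$;*

(c) *for each $s\in S_i$, at least half of the integers in $[1,L_s]$ are free.*

*Then the weights admit a counterexample for $\{m_n\}$.*

*Proof.* Passing to a subsequence, we may assume that $4\le\ell_1<\ell_2<\cdots$, that $\max S_i+1<\min S_{i+1}$, and that $\alpha_n\le1/2$ for $n\ge\min S_1$. We have $\min U(s,l)\ge m_s-\log^2m_s\to\infty$. So we may also assume that there are integers $0=j_0<j_1<\cdots$ with $U(s,l)\subset(j_{i-1},j_i]$ whenever $s\in S_i$ and $1\le l\le L_s$.

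Put $r_j=\exp(-3/\log\ell_i)$ for $j_{i-1}\le j<j_i$. For such $s,l$ and $t=t(s,l)$,
$$r_{t-D_s}\cdots r_{t-1}=\exp(-3D_s/\log\ell_i)\le L_s^{-3}.$$
In particular $\prod r_j=0$. Take $T$ from Lemma 4, and put $u=w_0$. By (10), the displayed product is the distance from $w_t$ to $\operatorname{span}\{e_j:j\in U(s,l)\}$. So this span contains a unit vector $\hat w_{s,l}$ with
$$\|\hat w_{s,l}-w_{t(s,l)}\|\le2L_s^{-3}.\tag{14}$$

Suppose that $s\in S_i$ has a successor $s^+$ in $S_i$, and let $\Lambda_s$ be its set of free integers. For $0\le l\le s^+-s$ define
$$\theta_s=\frac{\pi}{2|\Lambda_s|}\le\frac\pi4,\qquad\phi_{s,l}=\theta_s\,|\Lambda_s\cap[1,l)|,\qquad t^*(s,l)=t(s,s^+-s)-t(s,l).$$
Thus $\phi_{s,0}=0$, and $\phi_{s,l}=\pi/2$ for $l>L_s$, which includes $l=s^+-s$. Consider, for all such $s$ in all the patterns, the vectors
$$\nu_{s,l}=-\sin\phi_{s,l}\,\hat w_{s,l}+\cos\phi_{s,l}\,g_{s,t^*(s,l)},\qquad l\in\Lambda_s .$$
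They involve disjoint sets of basis vectors, so they are orthonormal. Let $V$ be their orthogonal complement.

For $n=s+l+1$ define the test vectors
$$p_n=\cos\phi_{s,l}\,w_{t(s,l)}+\sin\phi_{s,l}\,g_{s,t^*(s,l)}\qquad(0\le l\le s^+-s),$$
$$q_n=\cos\phi_{s,l+1}\,w_{t(s,l)}+\sin\phi_{s,l+1}\,g_{s,t^*(s,l)}\qquad(0\le l<s^+-s).$$
Both $l=0$ and $l=s^+-s$ give $p_n=u$, so the definitions for consecutive $s$ agree. Always $\langle u,p_n\rangle\ge0$. Since $t(s,l+1)-t(s,l)=m_n$, repeated use of (11) gives
$$\langle T^{m_n}y,p_{n+1}\rangle\ge\langle y,q_n\rangle\qquad(y\in H).\tag{15}$$

If $1\le l\le L_s$, form $\hat p_n,\hat q_n$ by replacing $w_{t(s,l)}$ with $\hat w_{s,l}$, and put $\epsilon_n=4L_s^{-3}$. Otherwise put $\hat p_n=p_n$, $\hat q_n=q_n$ and $\epsilon_n=0$. The vector $\hat p_n$ is orthogonal to $\nu_{s,l}$ when the latter is defined. By freeness, it shares no basis vector with any other $\nu_{s',l'}$. Hence $\hat p_n\in V$.

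If $l\in\Lambda_s$, then $\hat q_n=\cos\theta_s\,\hat p_n+\sin\theta_s\,\nu_{s,l}$, and we put $\tau_n=\cos\theta_s$. Otherwise $\hat q_n=\hat p_n$, and we put $\tau_n=1$. In both cases $P_V\hat q_n=\tau_n\hat p_n$. So (14) gives $\|P_Vq_n-\tau_np_n\|\le\epsilon_n$.

Let $\{x_n\}$ satisfy (9) with $\|x_1\|\le1$; then $\|x_n\|\le1$ for all $n$. Apply (15) to $y=P_Vx_n$. For $\min S_i<n\le\max S_i$ we obtain
$$\langle x_{n+1},p_{n+1}\rangle\ge\alpha_n\mathbf 1_{S_i}(n)+(1-\alpha_n)\tau_n\langle x_n,p_n\rangle-\epsilon_n.\tag{16}$$
For $n=\min S_i$, the first inequality in (11) gives $\langle x_{n+1},p_{n+1}\rangle\ge\alpha_n$.

We have $\cos\theta\ge e^{-\theta^2}$ on $[0,\pi/4]$, and $|\Lambda_s|\theta_s^2\le5/L_s$. So, over the range of (16),
$$\prod\tau_n\ge e^{-5M},\qquad\prod(1-\alpha_n)\ge e^{-2},\qquad\sum\epsilon_n\le4M/\ell_i.$$
Iterating (16), we conclude that
$$\langle x_{\max S_i+1},u\rangle\ge ce^{-2-5M}-4M/\ell_i.$$
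Thus $\{x_n\}$ does not converge weakly to $0$. By the first assertion of Theorem 1, a subsequence does. So $\{x_n\}$ has no weak limit. □

We find patterns by the following *selection*. Given a finite set $Y\subset I_\delta$, choose $s\in Y$ of smallest weight, delete all elements within $\delta/\alpha_s$ of $s$, and repeat with the remaining elements. Each step deletes mass at most $\alpha_s/\delta$. So the set $Y'$ of chosen indices satisfies
$$\mu(Y')\ge\delta\mu(Y),\qquad|s-s'|>\max\{\delta/\alpha_s,\ \delta/\alpha_{s'}\}\quad\text{for distinct }s,s'\in Y'.\tag{17}$$

**Theorem 2.** *Suppose that the weights satisfy* (i) *but not* (v).

(a) *They admit a counterexample for some strictly increasing exponents $\{m_n\}$.*

(b) *They admit a counterexample for $m_n=n$ if, in addition,*

- (vi) $\liminf_n\mu([n,n+n^\beta])>0$ *for some* $\beta\in(0,1)$.

*Condition* (vi) *holds whenever $\alpha_n\ge cn^{-\beta}$ with $c>0$ and $0<\beta<1$.*

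*Proof.* There are $\delta,c>0$ and disjoint windows $W$, arbitrarily far out, with $\mu(I_\delta\cap W)\ge c$. Apply the selection to $I_\delta\cap W$, remove the largest chosen index, and call the resulting set $S$. Put $L_s=\lfloor\delta/\alpha_s\rfloor$. By (17), the intervals $[s,s+L_s]$ are disjoint and lie in $W$. As $N=\min W\to\infty$ we have $\min L_s\to\infty$, and eventually
$$\mu(S)\ge\delta c/2,\qquad\sum_{s\in S}1/L_s\le2/\delta .$$
To apply Lemma 5, it remains to check that $L_s\le m_s$ and that condition (c) holds.

(a) Put $m_n=2^nR_n$. Here $\{R_n\}$ is a nondecreasing sequence of positive integers which equals a constant $R\ge|W|$ on each of our windows $W$. Then $L_s\le m_s$. The numbers $t(s,l)=R(2^{s+l+1}-2^{s+1})$ are distinct multiples of $R$, and $D_s\le R$. So every $l$ is free.

(b) Fix $\beta'\in(\beta,1)$. For large $N$ we have $|W|\le N^{\beta'}$. Otherwise $W$ would contain an unbounded number of disjoint intervals $[n,n+n^\beta]$, contrary to (vi) and $\mu(W)\le1$. Hence $L_s\le N^{\beta'}\le s$ and $D_s\le\log^2N$. Also
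$$2t(s,l)=l(2s+l+1).\tag{18}$$

Fix $s\in S$, and suppose that $U(s,l)$ meets $U(s',l')$ with $s'\ne s$. Put $d=t(s,l)-t(s',l')$ and $h=l-l'$. Then
$$|d|<\max(D_s,D_{s'})\le\log^2N.$$
If $h=0$, then (17) and (18) give $|d|=l|s-s'|>\max(L_s,L_{s'})$, which is impossible. So $h\neq0$.

Since $t(s,l)$ is a sum of $l$ elements of $W$, we have $0\le t(s,l)-lN\le lN^{\beta'}$, and likewise for $t(s',l')$. For large $N$ this gives first $l'\le3l$ and then
$$1\le|h|\le4L_sN^{\beta'-1}.$$
Reducing (18) modulo $l'$ shows that $l'$ divides $h(2s+h+1)-2d$. For large $N$ this integer is nonzero and has absolute value at most $N^3$. So each pair $(h,d)$ allows only $N^{o(1)}$ values of $l'$, and hence of $l=l'+h$. The number of integers $l$ that are not free is therefore at most
$$8L_sN^{\beta'-1}(2\log^2N+1)N^{o(1)},$$
which is less than $L_s/2$ for large $N$. □

Together, Theorems 1 and 2 give two equivalences.

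**Corollary 1.** *Assume* (i). *In what follows, "all data" means all data satisfying the standing hypotheses,* (ii) *and* (iv).

(a) *Condition* (v) *holds if and only if (4) converges strongly for all strictly increasing exponents and all data.*

(b) *If* (vi) *holds, then* (v) *holds if and only if (1) converges strongly for all data.*

*Both statements remain true with weak convergence in place of strong convergence.*

The next theorem needs no lower bound on the weights.

**Theorem 3.** *Let $\{a_n\}\subset(0,1]$ be nonincreasing.*

(a) *If $\sum a_n^2<\infty$, then all weights $\alpha_n\le a_n$ satisfying* (i) *also satisfy* (v). *So Statement 1 is true for them.*

(b) *If $\sum a_n^2=\infty$, then some weights $0<\alpha_n\le a_n$ satisfying* (i) *admit a counterexample for $m_n=n$.*

*Proof.* In this proof $N$ runs over powers of $2$.

(a) Apply the selection to $Y=I_\delta\cap[N,2N)$. If $s\in Y'$ has a successor $s^+$ in $Y'$, then (17) gives $\alpha_s\le\alpha_s^2(s^+-s)/\delta$. Therefore
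$$\delta\mu(Y)\le\mu(Y')\le Na_N^2/\delta+a_N.$$
By Cauchy's condensation test, $\sum_NNa_N^2<\infty$. In particular $a_N=O(N^{-1/2})$. Summing over $N$ gives $\mu(I_\delta)<\infty$.

(b) Put $L(N)=\lceil\max(\sqrt N,1/a_{2N})\rceil$. Since $N/L(N)^2\ge\frac14\min(1,Na_{2N}^2)$, condensation gives $\sum_NN/L(N)^2=\infty$. Keep only those $N$ that are sufficiently large and satisfy $L(N)\le N^{2/3}$. The series still diverges.

For each such $N$, with $L=L(N)$, form the cells
$$[N+2iL,\ N+(2i+1)L),\qquad0\le i<\lfloor N/(2L)\rfloor,$$
and put $L_s=L$ for every $s$ in these cells. Choose one integer from each cell, uniformly and independently. The chosen integers form a pattern $S$ with $\sum_{s\in S}1/L_s=\infty$. For any $s$ in a cell and $1\le l\le L_s$,
$$s\le t(s,l)\le2s^{5/3},\qquad D_s\le\log^2s,\qquad L_s\ge\sqrt{s/2}.\tag{19}$$

Condition on $s\in S$, fix $l$, and put $t=t(s,l)$. Suppose that $s'\neq s$ lies in a cell, that $1\le l'\le L_{s'}$, and that $U(s',l')$ meets $U(s,l)$. Then $t'=t(s',l')$ satisfies $|t-t'|\le\log^2\max(t,t')$. Hence $t/2\le t'\le2t$ and $|t-t'|=O(\log^2s)$. By (18), the pair $(s',l')$ is determined by $t'$ and the divisor $l'$ of $2t'$. So there are only $s^{o(1)}$ such pairs.

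By (19), each of these pairs has $s'\ge(s/4)^{3/5}$. The conditional probability that $s'\in S$ is therefore at most $1/L_{s'}=O(s^{-3/10})$. Since only large $N$ were kept, $l$ fails to be free with conditional probability at most $s^{-1/4}$.

Call $s\in S$ *good* if at least half of the integers in $[1,L_s]$ are free. By Markov's inequality, a chosen $s$ fails to be good with conditional probability at most $2s^{-1/4}$. So the expected sum of $1/L_s$ over the chosen indices that are not good is at most
$$\sum_N2N^{-1/4}\frac{N}{2L(N)^2}\le\sum_NN^{-1/4}<\infty.$$
Fix an outcome for which this sum is finite. Then $\sum1/L_s$ over the good indices diverges.

Put $\alpha_s=1/L_s$ for good $s$, and $\alpha_n=2^{-n}a_n$ for all other $n$. Then $0<\alpha_n\le a_n$, and (i) holds. Take windows of mass at least $1/2$ that move out to infinity. From some point on, the good indices in these windows form patterns satisfying Lemma 5 with $c=1/4$ and $M=1$. □

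## Applications

We first check that the customary conditions on the weights imply (v).

**Theorem 4.** *Statement 1 is true, without* (iii), *if one of the following is added to its hypotheses:*

(a) $\sum|\alpha_{n+1}-\alpha_n|<\infty$;

(b) $\alpha_{n+1}/\alpha_n\to1$;

(c) $\alpha_n=O(n^{-p})$ *for some* $p>1/2$.

*In* (c), *the value $p=1/2$ cannot be allowed.*

*Proof.* The assertions about (c) follow from Theorems 1 and 3. Put $Q=\lceil2/\delta\rceil$. If $n\in I_\delta$ is large, then $\alpha_i\le\alpha_n/2$ for some $i\in(n,n+Q]$. Under (b) this makes $I_\delta$ finite. Under (a) it gives $\alpha_n\le2\sum_{n\le i<n+Q}|\alpha_{i+1}-\alpha_i|$, so $\mu(I_\delta)<\infty$. In both cases Theorem 1 applies. □

**Theorem 5.** *Let $0<p\le q<1$. Statement 1 is true for all weights with $n^{-q}\le\alpha_n\le n^{-p}$ if and only if $q<2p$.*

*Proof.* If $n\in I_\delta$, then
$$\delta n^p(2n)^{-q}\le\mu([n,n+\delta n^p])\le n^{-p}/\delta.$$
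For $q<2p$ this makes $I_\delta$ finite, and Theorem 1 applies.

Let $q\ge2p$. Put $s_1=1$ and $s_{i+1}=s_i+\lceil s_i^{q/2}\rceil$. Take $\alpha_n=n^{-q/2}$ at these indices and $\alpha_n=n^{-q}$ elsewhere. The indices within $1/(3\alpha_{s_i})$ of $s_i$ have mass $(5/3+o(1))\alpha_{s_i}$, so $s_i\in I_{1/3}$ for large $i$. Also $\mu([s_i,s_{i+1}))=(2+o(1))\alpha_{s_i}$, so $I_{1/3}$ is not negligible. Theorem 2(b) gives a counterexample. □

Theorems 3–5 of [2] specialize Statement 1, on a bounded set $C$, to three problems. None of these restrictions removes the obstruction.

**Theorem 6.** *Suppose that the weights satisfy* (i) *and admit a counterexample for $m_n=n$. Then Statement 1 fails for these weights, with $C$ bounded, in each of the following cases:*

(a) *the equilibrium problem, where $A\equiv0$;*

(b) *the variational inequality, where $F\equiv0$;*

(c) *$A=I-R$, where $R:C\to C$ is $k$-strictly pseudocontractive and $\sup\lambda_n<1-k$.*

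*Proof.* Let $C$ be the closed unit ball. It suffices to arrange that $z_n=P_Vx_n$ and $0\in EP(F,A)$. Case (b) was treated after Definition 2.

For (a), write $y^\perp=y-P_Vy$, and take $\lambda_n=1$ and $F(x,y)=\|y^\perp\|-\|x^\perp\|$. Conditions (A1)–(A4) hold, and for $x,y\in C$,
$$F(P_Vx,y)+\langle y-P_Vx,P_Vx-x\rangle=\|y^\perp\|-\langle y^\perp,x^\perp\rangle\ge0.$$
Thus $T_1x=P_Vx$ for $x\in C$.

For (c), take $F\equiv0$, $\lambda_n=1/2$ and $R=2P_V-I$. This mapping is nonexpansive, that is, $0$-strictly pseudocontractive, and $I-\lambda_nA=P_V$. □

**Remark 2.** We have not decided whether (vi) can be removed from Corollary 1(b). It is used only to keep the windows short, so that near-coincidences among the numbers $l(2s+l+1)/2$ can be counted.
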